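\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Si}{Si}

\title{A Sharp Square-Root Law for the Differential Distance Correlation of Independent Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the value $1-\sqrt{1-\rho^2}$, which the differential distance correlation takes at the bivariate normal law, is extremal. For an integrable additive model with independent predictors, independent noise and a response of any dimension, we prove that observing each predictor independently with probability $r$ retains at least the fraction $1-\sqrt{1-r}$ of the joint coefficient. The marginal coefficients add up to at least half of the joint one. Both bounds are sharp. For a non-degenerate integrable L\'evy process, the coefficient of its value at time $1$ given its value at time $r\in(0,1)$ is at least $1-\sqrt{1-r}$, with equality only in the Gaussian case. The main tool is a leave-one-out inequality for all convex functions of a sum of independent integrable variables with nonnegative characteristic functions. Furthermore, for a noiseless scalar response, the excess of the marginal total over $1/2$ equals a truncated Lyapunov ratio up to absolute constants, and its infimum over models with $d$ predictors is asymptotic to $1/(12d)$. An application to feature screening is also given.
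\end{abstract}

\section{Introduction}

A measure of dependence is easier to interpret when its values can be compared with those of a familiar model. Combining ideas behind the distance correlation (Sz\'ekely et al., 2007) and the rank correlation of Chatterjee (2021), Liu and Shang (2025) introduced the differential distance correlation. Its population version is
\begin{equation}\label{eq:ddc}
DDC(\bs X,Y)=1-\frac{E\|\bs X-\bs X^*\|}{\Delta(\bs X)},\qquad \Delta(\bs X)=E\|\bs X-\bs X'\|,
\end{equation}
where $\bs X'$ is an independent copy of $\bs X\in\R^p$, and $\bs X^*$ is a conditionally independent copy given $Y$. This quantity is also the kernel measure of association of Deb et al.\ (2020) for the Euclidean distance kernel. Liu and Shang (2025) found that
\begin{equation}\label{eq:gauss}
DDC(X,Y)=1-\sqrt{1-\rho^2}
\end{equation}
for a bivariate normal pair with correlation $\rho$, and they used marginal coefficients to select predictors in a multi-response regression.

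However, \eqref{eq:gauss} concerns a single model. It says that a weak Gaussian predictor receives only about half of its share $\rho^2$ of the variance. When the response is a sum of independent non-Gaussian contributions, can the loss be larger, or is \eqref{eq:gauss} already the worst case?

Several earlier results are related to this question. The kernel ANOVA decomposition of Da Veiga (2021) implies that the marginal coefficients of independent predictors add up to at most the joint coefficient, but it gives no lower bound for their sum. Dembo et al.\ (2001) showed that the maximal correlation of two partial sums of i.i.d.\ square-integrable variables always takes its Gaussian value, and Artstein et al.\ (2004) proved a sharp leave-one-out inequality for the entropy of an independent sum. The closest results concern threshold functions of weighted sums of unbiased signs. Peres (2004) proved that flipping each sign with probability $\epsilon\le1/2$ changes such a function with probability at most $2\sqrt\epsilon$, and he asked whether the Gaussian limit is asymptotically the worst case. Gotsman and Linial (1994) proved that the Fourier weight of degree at most one is at least $1/2$. Fang and Wang (2026) raised this bound to $0.551$, while the Gaussian value is $2/\pi$. The coefficient \eqref{eq:ddc} involves the same quantities integrated over the threshold. To our knowledge, their extremal values have not been determined.

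In this paper, we show that \eqref{eq:gauss} is the sharp lower bound in two settings, under a first moment condition. The first is an independent sum whose terms are each observed with probability $\rho^2$. The second is a L\'evy process observed up to time $\rho^2$. The first result extends, in relative form, to any independent integrable noise, and it comes with the sharp constant $1/2$ for the sum of the marginal coefficients. For a noiseless scalar response we also characterize near equality. Some symmetry among the summands, such as that supplied by random observation, is necessary: for one fixed summand of an arbitrary sum, \eqref{eq:gauss} is not a lower bound.

The remainder of the paper has four sections. Section 2 states the main results and shows that the modified coefficients suggested by Liu and Shang (2025) admit no such bound on the marginal sum. Section 3 gives exact examples and an application to screening. Section 4 discusses limitations, and Section 5 concludes. The longer proofs are collected in the Appendix.

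\section{The Square-Root Law}

\subsection{Definition and Properties}

Since \eqref{eq:ddc} depends on $Y$ only through the $\sigma$-field it generates, the same formula applies to several predictors.

\begin{definition}\label{def:model}
An \emph{additive model} is a non-degenerate random vector
\begin{equation}\label{eq:model}
\bs X=\sum_{j=1}^d\bs f_j(Y_j)+\bs\varepsilon\in\R^p,
\end{equation}
where $Y_1,\dots,Y_d,\bs\varepsilon$ are independent, the $\bs f_j$ are measurable, and every summand has a finite first moment. It is \emph{noiseless} if $\bs\varepsilon=\bs0$. For $A\subseteq I=\{1,\dots,d\}$ and $0\le r\le 1$, put
\[
D(A)=DDC\big(\bs X,(Y_j)_{j\in A}\big),\qquad D_j=D(\{j\}),\qquad
\overline D(r)=\sum_{A\subseteq I}r^{|A|}(1-r)^{d-|A|}D(A).
\]
\end{definition}

Thus $\overline D(r)$ is the coefficient of $\bs X$ given a predictor vector whose entries are observed independently with probability $r$. In a noiseless model $D(I)=1$. If its variance is finite, then $r$ is the proportion of variance explained by the observed entries, so $r$ plays the role of $\rho^2$.

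\begin{theorem}\label{thm:main}
Every additive model satisfies the following inequalities:
\begin{enumerate}[label=(\roman*)]
\item $\big(1-\sqrt{1-r}\big)D(I)\le\overline D(r)\le rD(I)$ for $0\le r\le1$.
\item $\frac12D(A)\le\sum_{j\in A}D_j\le D(A)$ for every $A\subseteq I$.
\end{enumerate}
For each $p$, none of the constants can be improved uniformly in $d$, even among noiseless models.
\end{theorem}

The upper bounds also follow from the decomposition of Da Veiga (2021), and the lower bounds are the new part. In the infinitely divisible setting no averaging is needed, and the case of equality can be identified.

\begin{theorem}\label{thm:levy}
Let $(\bs L_s)_{s\ge0}$ be a L\'evy process in $\R^p$ such that $\bs L_1$ is non-degenerate and integrable. For $0<r<1$,
\[
1-\sqrt{1-r}\le DDC(\bs L_1,\bs L_r)\le r.
\]
The first inequality is an equality if and only if $\bs L_1$ is Gaussian.
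\end{theorem}

When $p=1$ and the variance is finite, the correlation of $L_1$ and $L_r$ is $\rho=\sqrt r$. Hence, among these pairs, the normal law uniquely minimizes the coefficient at a given correlation.

\subsection{An Explanation through Convex Functions}

Theorem~\ref{thm:main} rests on the following inequality, which is proved in the Appendix.

\begin{theorem}\label{thm:convex}
Let $Z_1,\dots,Z_d$ be independent integrable random variables with nonnegative characteristic functions, and let $S=\sum_jZ_j$. For every convex $\varphi:\R\to\R$ with $E\varphi(S)<\infty$,
\begin{equation}\label{eq:convex}
\sum_{j=1}^d\big[E\varphi(S)-E\varphi(S-Z_j)\big]\ge\frac12\big[E\varphi(S)-\varphi(0)\big].
\end{equation}
\end{theorem}

Symmetry of the $Z_j$ would not suffice. For two independent random signs and $\varphi(y)=|y|$, the two sides of \eqref{eq:convex} are $0$ and $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
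With primes denoting independent copies, put
\[
\bs Z_j=\bs f_j(Y_j)-\bs f_j(Y_j'),\qquad \bs W=\bs\varepsilon-\bs\varepsilon',\qquad
G(A)=E\Big\|\bs W+\sum_{j\in A}\bs Z_j\Big\|-E\|\bs W\|.
\]
Then $D(A)=[G(I)-G(I\setminus A)]/\Delta(\bs X)$. We claim that for every $A$,
\begin{equation}\label{eq:G}
\frac12G(A)\le\sum_{j\in A}\big[G(A)-G(A\setminus\{j\})\big]\le G(A).
\end{equation}
Since $\|\bs v\|=\sqrt{\pi/2}\,E|\langle\bs\alpha,\bs v\rangle|$ for a standard normal vector $\bs\alpha$, it suffices to treat $p=1$. The characteristic functions $\psi_j$ of $Z_j$ and $\psi_W$ of $W$ are squared moduli, so they take values in $[0,1]$. The lower bound in \eqref{eq:G} is Theorem~\ref{thm:convex} with $\varphi(y)=E|y+W|$. For the upper bound, use
\begin{equation}\label{eq:abs}
|y|=\frac2\pi\int_0^\infty\frac{1-\cos ty}{t^2}\,dt.
\end{equation}
The right side of \eqref{eq:G} minus the middle term is then
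\[
\frac2\pi\int_0^\infty\psi_W\Big[1-\prod_{j\in A}\psi_j-\sum_{j\in A}(1-\psi_j)\prod_{k\in A\setminus\{j\}}\psi_k\Big]\frac{dt}{t^2}.
\]
The bracket is the probability of at least two successes in independent trials with success probabilities $1-\psi_j$. This proves \eqref{eq:G}.

Taking $A=I$ in \eqref{eq:G} gives (ii) for $I$. For a general set $A$, we absorb the summands outside $A$ into $\bs\varepsilon$.

For (i), let the random set $B_s$ contain each index independently with probability $s$, and put $g(s)=E\,G(B_s)$. Differentiating in each inclusion probability gives
\[
sg'(s)=E\sum_{j\in B_s}\big[G(B_s)-G(B_s\setminus\{j\})\big].
\]
By \eqref{eq:G}, $g/2\le sg'\le g$, so $sg(1)\le g(s)\le\sqrt s\,g(1)$. Now (i) follows from $\overline D(r)=[g(1)-g(1-r)]/\Delta(\bs X)$ and $D(I)=g(1)/\Delta(\bs X)$. Sharpness is shown in Example 1.
\end{proof}

For a noiseless scalar model, the lower bound in (i) can be written in terms of thresholds. Let $X^{(\epsilon)}$ be obtained by resampling each predictor independently with probability $\epsilon$. Then
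\begin{equation}\label{eq:noise}
\int_\R P\big(\mathbf 1\{X\le x\}\ne\mathbf 1\{X^{(\epsilon)}\le x\}\big)\,dx=g(\epsilon)\le\sqrt\epsilon\,\Delta(X).
\end{equation}
This is an integrated counterpart of the inequality of Peres (2004), with the Gaussian constant and arbitrary independent integrable summands.

\subsection{Near Equality and Asymptotic Normality}

We next describe the noiseless models whose marginal total $\Sigma=\sum_{j=1}^dD_j$ is close to $1/2$. For $p=1$, write $\Delta=\Delta(X)$ and $Z_j=f_j(Y_j)-f_j(Y_j')$, and define the truncated Lyapunov ratio
\[
\ell=\sum_{j=1}^dE\min\Big\{\frac{Z_j^4}{\Delta^4},\frac{|Z_j|}{\Delta}\Big\}.
\]

\begin{theorem}\label{thm:excess}
Noiseless additive models have the following properties:
\begin{enumerate}[label=(\roman*)]
\item There are absolute constants $c,C>0$ such that $c\,\ell\le\Sigma-\frac12\le C\ell$ whenever $p=1$.
\item If $p=1$ and $\Sigma\to1/2$ along a sequence of models, then $(X-X')/\Delta\xrightarrow{D}N(0,\pi/2)$.
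\item The infimum of $\Sigma$ over models with $d$ predictors does not depend on $p$, and it equals
\[
\frac12+\frac1{12d}+o\Big(\frac1d\Big)\qquad\text{as }d\to\infty.
\]
\end{enumerate}
\end{theorem}

Identically distributed normal summands give $\Sigma=1/2+1/(8d)+o(1/d)$, so they are not optimal to second order. The constant $1/12$ is approached by slightly smoothed two-point summands.

\subsection{The Modified Coefficients}

To remove the moment condition, Liu and Shang (2025) suggested transforming $X$, for example by the arc-tangent, or changing the weight in the Fourier form of the coefficient. For $p=1$, the second modification is
\[
DDC_w(X,Y)=\frac{\int_\R E\big|E[e^{itX}\mid Y]-Ee^{itX}\big|^2w(t)\,dt}{\int_\R\big(1-|Ee^{itX}|^2\big)w(t)\,dt},
\]
and $w(t)=t^{-2}$ recovers \eqref{eq:ddc}. Neither modification keeps the lower bound of Theorem~\ref{thm:main}(ii), even with a smaller constant.

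\begin{proposition}\label{prop:modified}
Among bounded additive models with $p=1$ and $d=2$, the ratio of the marginal total to the joint coefficient has infimum $0$ for each of the following coefficients:
\begin{enumerate}[label=(\roman*)]
\item $DDC(\arctan X,\cdot)$.
\item $DDC_w(X,\cdot)$, where $w$ is even, is positive, continuous and nonincreasing on $(0,\infty)$, and satisfies $\int_1^\infty w<\infty$ and $t^2w(t)\to0$ as $t\to0$.
\end{enumerate}
\end{proposition}

Part (ii) covers the Gaussian, Cauchy and Laplacian weights. It also covers $w(t)=|t|^{-1-a}$, which corresponds to the distance $|x-x'|^a$, for every $0<a<1$. Thus $a=1$ is the smallest exponent for which a positive lower bound holds in all additive models.

\section{Examples}

The following three examples are exact calculations. They concern the sharpness of the bounds, the need for averaging, and feature screening.

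\subsection*{Example 1. Stable Summands}

Let $X=Y_1+\dots+Y_d$ with i.i.d.\ symmetric stable summands of index $a\in(1,2]$. By scaling,
\[
D(A)=1-\big(1-|A|/d\big)^{1/a}.
\]
As $d\to\infty$, we have $\Sigma\to1/a$ and $\overline D(r)\to1-(1-r)^{1/a}$. Taking $a=2$ and letting $a\downarrow1$ shows that all the constants in Theorem~\ref{thm:main} are sharp. For $p>1$, multiply $X$ by a fixed unit vector.

\subsection*{Example 2. One Fixed Predictor}

Let $X=Y_1+Y_2$ with independent uniform summands on $[0,1]$. Then $\rho^2=1/2$, $\Delta(Y_2)=1/3$ and $\Delta(X)=7/15$. Hence $D_1=2/7<1-\sqrt{1/2}$, so Theorem~\ref{thm:levy} does not extend unchanged to random walks.

The gap can be much larger for unequal summands. Let $Y_1$ be $q^{-1/2}$ times a Bernoulli$(q)$ variable, and let $Y_2$ be standard normal. As $q\to0$, the squared correlation of $X$ and $Y_1$ tends to $1/2$, while $D_1\le\Delta(Y_1)/\Delta(Y_2)\to0$.

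\subsection*{Example 3. Screening in a Multi-Response Model}

Suppose that $k$ predictors are to be selected in model \eqref{eq:model}. Let $\hat D_j$ be any estimates of the $D_j$, let $\hat A$ index the $k$ largest of them, and put $\delta=\max_j|\hat D_j-D_j|$.

\begin{proposition}\label{prop:screen}
In every additive model,
\[
D(\hat A)\ge\frac12\max_{|A|=k}D(A)-2k\delta.
\]
Even when $\delta=0$, the factor $1/2$ cannot be improved uniformly in $k$.
\end{proposition}

\begin{proof}
For $|A|=k$, the two sides of Theorem~\ref{thm:main}(ii) give
\[
D(\hat A)\ge\sum_{j\in\hat A}D_j\ge\sum_{j\in A}D_j-2k\delta\ge\frac12D(A)-2k\delta.
\]
For sharpness, take $k$ i.i.d.\ normal summands whose sum has $\Delta=1$, and $k$ further summands, each equal to $\lambda/(2q)$ times a Bernoulli$(q)$ variable. As $q\to0$, a sum of $i$ normal and $m$ Bernoulli summands has $\Delta\to\sqrt{i/k}+m\lambda$. The upper estimate is the triangle inequality. The lower estimate follows by restricting to the event that at most one of the $2m$ Bernoulli variables in the two copies is nonzero.

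A set $A$ with this composition therefore has $\Delta(X)D(A)\to1-\sqrt{1-i/k}+m\lambda$. Choose $\lambda=1-\sqrt{1-1/k}+k^{-2}$. For small $q$, screening selects the Bernoulli summands. Their limiting value is $k\lambda$, whereas that of the normal summands is $1$. Finally, $k\lambda\to1/2$ as $k\to\infty$.
\end{proof}

The passage from a ratio bound to a selection guarantee follows Das and Kempe (2011). Theorem 1(iii) of Liu and Shang (2025) states that their sample coefficient is strongly consistent under a first moment condition. Thus, for fixed $d$ and continuous real predictors, it gives $\delta\to0$ almost surely. Ranking $d$ univariate coefficients then asymptotically achieves at least half of the value found by searching all $\binom dk$ subsets.

\section{Discussion}

Both structural assumptions in Theorem~\ref{thm:main} are needed. If $X=Y_1Y_2$ for independent random signs, then the marginal coefficients vanish and the joint coefficient is $1$. The same happens in the limit for $X=Y_1-Y_2$ when $(Y_1,Y_2)$ is standard bivariate normal with correlation tending to $1$. In particular, our results do not cover the correlated design simulated by Liu and Shang (2025).

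Moreover, the theorems concern population coefficients. To use Proposition~\ref{prop:screen} with a growing number of predictors, one needs a separate bound on $\delta$. Theorem~\ref{thm:excess} is proved only without noise, and we do not know the exact infimum of $\Sigma$ for any fixed $d\ge2$. Finally, \eqref{eq:noise} is an integral over thresholds, so it does not settle the questions about a single threshold mentioned in the Introduction.

\section{Conclusion}

For integrable L\'evy processes and randomly observed independent sums, the normal formula for the differential distance correlation is a sharp lower bound. In additive models with independent predictors and noise, the marginal coefficients determine the joint coefficient within the optimal factor of two. For a noiseless scalar response, the lower extreme is approached exactly when the truncated Lyapunov ratio tends to zero.

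\section*{Appendix}

We prove Theorem~\ref{thm:convex}, Theorem~\ref{thm:levy}, Theorem~\ref{thm:excess} and Proposition~\ref{prop:modified}, in this order. The use of \eqref{eq:abs} for sharp moment inequalities is classical; see Haagerup (1981). The main step here is to replace each characteristic function by an averaged version, which turns the relevant integrand into an exact derivative plus a nonnegative remainder. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection*{Proof of Theorem~\ref{thm:convex}: The inequality for convex functions}

We begin with an elementary estimate for the even function
\[
h(y)=y\int_0^y\frac{1-\cos s}{s^2}\,ds-(1-\cos y).
\]

\begin{lemma}\label{lem:h}
For all $y$, we have $h(y)\ge(1-\cos y)^2/9$ and
$c\min\{y^4,|y|\}\le h(y)\le C\min\{y^4,|y|\}$.
\end{lemma}

\begin{proof}
The relevant power series are
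\[
h(y)=\sum_{k\ge2}(-1)^k\frac{2k-2}{2k-1}\frac{y^{2k}}{(2k)!},\qquad
(1-\cos y)^2=\sum_{k\ge2}(-1)^k(2^{2k-1}-2)\frac{y^{2k}}{(2k)!}.
\]
For $0\le y\le\pi$, their terms decrease in modulus from $k=2$ and from $k=4$, respectively. Therefore
\[
\frac{y^4}{36}-\frac{y^6}{900}\le h(y)\le\frac{y^4}{36},\qquad
\frac{(1-\cos y)^2}9\le\frac{y^4}{36}-\frac{y^6}{216}+\frac{y^8}{2880}.
\]
Since $\pi^2<152/15=2880(1/216-1/900)$, both claims hold on $[0,\pi]$. For $y\ge\pi$, monotonicity of the integral gives $h(y)+2\ge(y/\pi)(h(\pi)+2)$. Hence $h(y)\ge yh(\pi)/\pi\ge4y/(9\pi)\ge4/9$. Also $h(y)\le\pi y/2$ by \eqref{eq:abs}.
\end{proof}

For $t>0$, define
\begin{equation}\label{eq:z}
u_j(t)=1-E\cos(tZ_j)\in[0,1],\qquad
z_j(t)=t\int_0^t\frac{u_j(s)}{s^2}\,ds=u_j(t)+Eh(tZ_j).
\end{equation}
The integral is finite by \eqref{eq:abs}. We have $z_j\ge u_j$ and $tz_j'=z_j+u_j$. Consequently $z_j$ is nondecreasing and $z_j/t^2$ is nonincreasing. Moreover, $z_j(t)/t\to0$ as $t\to0$.

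For $v\in[0,1]^d$, put
\[
P_0(v)=\prod_j(1-v_j),\qquad\omega_j(v)=\prod_{k\ne j}(1-v_k),\qquad P_1(v)=\sum_jv_j\omega_j(v),
\]
and let $H(t)=P_0(u(t))+2P_1(u(t))-1$. Since $0\le P_1\le1-P_0$, we have $|H|\le1-P_0(u)\le1$, and $H/t^2$ is integrable.

Let $T=\inf\{t:\max_jz_j(t)\ge1\}\in(0,\infty]$. Define $R(t)=[1-P_0(z(t))]/t$ for $t<T$, and $R(t)=1/t$ for $t\ge T$. This function is continuous, tends to $0$ at $0$ and at $\infty$, and satisfies
\begin{equation}\label{eq:R}
\frac{1-P_0(u(t))}t\le R(t)\le\frac1t.
\end{equation}

\begin{lemma}\label{lem:eta}
For $0<a\le\infty$,
\[
\int_0^a\frac{H(t)}{t^2}\,dt=R(a)+\int_0^a\frac{\eta(t)}{t^2}\,dt,
\]
where $\eta\ge0$. Explicitly, $\eta=P_0(u)+2P_1(u)$ for $t>T$, and for $t<T$,
\begin{equation}\label{eq:eta}
\eta=\sum_k(z_k-u_k)\int_0^1\sum_{j\ne k}(v_j+u_j)\prod_{l\ne j,k}(1-v_l)\,d\theta,\qquad v=u+\theta(z-u).
\end{equation}
\end{lemma}

\begin{proof}
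Put $\eta=H-t^2R'$. For $t>T$, we have $t^2R'=-1$. For fixed $t<T$, let
\[
F(v)=P_0(v)+P_1(v)+\sum_ju_j\omega_j(v).
\]
Then $H=F(u)-1$, and $tz_j'=z_j+u_j$ gives $t^2R'=F(z)-1$. Moreover,
\[
\frac{\partial F}{\partial v_k}=-\sum_{j\ne k}(v_j+u_j)\prod_{l\ne j,k}(1-v_l)\le0.
\]
Integration along the segment from $u$ to $z$ proves \eqref{eq:eta}.
\end{proof}

We now prove \eqref{eq:convex}. All the sums involved are symmetric, so we may assume that $\varphi$ is even and $\varphi(0)=0$. Then $\varphi(y)=\int_{[0,\infty)}(|y|-x)_+\,\mu(dx)$ for a positive measure $\mu$. Jensen's inequality gives $E\varphi(S-Z_j)\le E\varphi(S)<\infty$. It therefore suffices to treat $\varphi(y)=(|y|-|x|)_+$ with $x\in\R$.

For any symmetric integrable $V$, \eqref{eq:abs} gives
\begin{equation}\label{eq:hinge}
E(|V|-|x|)_+=E|V+x|-|x|=\frac2\pi\int_0^\infty\cos(xt)\,\frac{1-E\cos(tV)}{t^2}\,dt.
\end{equation}
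Thus twice the difference between the two sides of \eqref{eq:convex} is
\[
\Lambda_d(x)=\frac2\pi\int_0^\infty\cos(xt)\frac{H(t)}{t^2}\,dt.
\]
We show by induction on $d$ that $\Lambda_d\ge0$ on $\R$, starting from $\Lambda_0=0$. The function $\Lambda_d$ is even, and Lemma~\ref{lem:eta} gives $\Lambda_d(0)\ge0$. Fix $x>0$, and put
\[
V=S-Z_d,\qquad\beta=P(|V|>x)+P(|V|>2x).
\]

\emph{Case 1: $\beta\le1$.} Let $\widetilde H$ be the function $H$ formed from $Z_1,\dots,Z_{d-1}$. Direct expansion gives
\[
H(t)=(1-u_d(t))\widetilde H(t)+u_d(t)\big(2E\cos(tV)-1\big).
\]
With $Q(y)=E(|Z_d|-|y|)_+$, it follows from \eqref{eq:hinge} that
\[
\Lambda_d(x)=E\Lambda_{d-1}(x+Z_d)+2EQ(x+V)-Q(x).
\]
The first term is nonnegative by induction. The function $Q$ is even and nonnegative, and it is convex and nonincreasing on $[0,\infty)$. Hence $Q(x+y)+Q(x-y)$ is at least $2Q(x)$ when $|y|\le x$, and at least $Q(x)$ when $x<|y|\le2x$. By the symmetry of $V$,
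\[
2EQ(x+V)\ge(2-\beta)Q(x)\ge Q(x).
\]

\emph{Case 2: $\beta>1$.} By rescaling, assume that $x=1$. Write $\Si(y)=\int_0^ys^{-1}\sin s\,ds$ and $\gamma=\Si(\pi/2)-1$. The identity $\sum_{k\in\mathbb Z}(s+k\pi)^{-2}=\sin^{-2}s$ gives
\begin{equation}\label{eq:tail}
\int_{\pi/2}^\infty\frac{|\cos t|}{t^2}\,dt
=\int_0^{\pi/2}\cos s\Big(\frac1{\sin^2s}-\frac1{s^2}\Big)ds
=\Big[\frac{\cos s}s-\frac1{\sin s}+\Si(s)\Big]_{0+}^{\pi/2}=\gamma.
\end{equation}
On $[0,\pi/2]$ we write $\cos t=\int_t^{\pi/2}\sin a\,da$. Lemma~\ref{lem:eta}, \eqref{eq:R} and the inequality $P_0(u(a))\le E\cos(aV)$ then yield
\[
\int_0^{\pi/2}\cos t\,\frac{H(t)}{t^2}\,dt\ge\int_0^{\pi/2}R(a)\sin a\,da\ge EK(V),\qquad
K(y)=\int_0^{\pi/2}(1-\cos ay)\frac{\sin a}a\,da.
\]
Since $s^{-1}\sin s\le\cos(s/2)$ on $(0,\pi]$, we have $\Si(\pi)\le2$ and $\gamma\le\sqrt2-1<1/2$. If $1\le|y|\le2$, monotonicity of the cosine on $[0,\pi]$ gives
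\[
K(y)\ge K(1)=\Si(\pi/2)-\tfrac12\Si(\pi)\ge\gamma.
\]
If $|y|>2$, the second mean value theorem, applied to the decreasing function $a^{-1}\sin a$, gives
\[
K(y)\ge\Si(\pi/2)-1/|y|\ge\gamma+\tfrac12\ge2\gamma.
\]
Therefore $EK(V)\ge\gamma\beta$. Together with $|H|\le1$ and \eqref{eq:tail}, this shows that $(\pi/2)\Lambda_d(1)\ge\gamma(\beta-1)\ge0$. The induction is complete. \qed

\subsection*{Proof of Theorem~\ref{thm:levy}: L\'evy processes}

Since the increments are independent and stationary,
\[
DDC(\bs L_1,\bs L_r)=1-\Delta(\bs L_{1-r})/\Delta(\bs L_1).
\]
Fix $\bs\alpha\in\R^p$. The variable $\langle\bs\alpha,\bs L_s-\bs L_s'\rangle$ has characteristic function $e^{-s\Psi}$, where
\[
\Psi(t)=bt^2+\int_{\R\setminus\{0\}}(1-\cos tx)\,\nu(dx),\qquad b\ge0.
\]
Its absolute mean is $g(s)=(2/\pi)\int_0^\infty(1-e^{-s\Psi})t^{-2}dt<\infty$. In particular, $\int_0^1\Psi/t^2<\infty$, and we may differentiate under the integral. With $U=s\Psi$, this gives
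\[
2sg'(s)-g(s)=\frac2\pi\int_0^\infty\frac{(1+2U)e^{-U}-1}{t^2}\,dt.
\]
As in \eqref{eq:z}, put
\[
z(t)=t\int_0^t\frac{U(v)}{v^2}\,dv=U(t)+s\int h(tx)\,\nu(dx).
\]
For fixed $U\ge0$, the function $z\mapsto(1+z+U)e^{-z}$ is strictly decreasing on $[0,\infty)$. Since $z\ge U$ and $tz'=z+U$,
\[
\frac{(1+2U)e^{-U}-1}{t^2}\ge\frac{(1+z+U)e^{-z}-1}{t^2}=\frac d{dt}\,\frac{1-e^{-z(t)}}t.
\]
The right side integrates to $0$ over $(0,\infty)$. By Lemma~\ref{lem:h}, the inequality is strict for all $t>0$ if $\nu\ne0$, and it is an equality otherwise. Thus $g(s)/\sqrt s$ is strictly increasing in the first case and constant in the second.

If $\bs L_1$ is Gaussian, then $\nu=0$ for every $\bs\alpha$. Otherwise $\nu\ne0$ unless $\bs\alpha$ is orthogonal to the support of the L\'evy measure, and such vectors form a null set. Averaging over a standard normal $\bs\alpha$ proves the lower bound and its equality case. The upper bound follows from $1-e^{-s\Psi}\ge s(1-e^{-\Psi})$ for $0\le s\le1$. \qed

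\subsection*{Proof of Theorem~\ref{thm:excess}: The excess over one half}

Take $p=1$ and normalize $\Delta=E|S|=1$. Put $U=\sum_ju_j$ and $\zeta=\sum_jz_j$. By \eqref{eq:abs} and Lemmas~\ref{lem:h} and \ref{lem:eta},
\begin{gather}
\int_0^\infty\frac{1-P_0(u)}{t^2}\,dt=\frac\pi2,\qquad
\Sigma-\frac12=\frac1\pi\int_0^\infty\frac{\eta(t)}{t^2}\,dt,\label{eq:sigma}\\
c\,\ell\min\{t,t^4\}\le\zeta(t)-U(t)\le C\ell\max\{t,t^4\}.\label{eq:gap}
\end{gather}
We have $1-P_0(u(t))\le tE|S|=t$. For $t\le1/2$, it follows that $U\le-\log P_0(u)\le2(1-P_0(u))$, and hence $\zeta(t)\le\pi t$. Using \eqref{eq:gap} and the monotonicity of $\zeta/t^2$, we obtain
\begin{equation}\label{eq:basic}
\zeta\le\tfrac12\ \text{ on }(0,1/7],\qquad\ell\le C,\qquad\zeta(t)\le C\max\{t,t^2\}\ \text{ for all }t>0.
\end{equation}

\emph{Part 1: The lower bound in (i).} If $\Sigma\ge3/4$, the bound follows from $\ell\le C$. Otherwise $E|S-Z_k|=1-D_k>1/4$ for every $k$, so
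\[
\sum_{j\ne k}z_j(8)\ge8\int_0^8\frac{1-\omega_k(u)}{t^2}\,dt\ge8\Big(\frac\pi8-\frac18\Big)>2.
\]
Thus $\sum_{j\ne k}z_j(t)\ge t^2/32$ for $t\le8$. For $t\le1/7$, formula \eqref{eq:eta} applies, with $v_j\ge\theta z_j$ and with every product at least $1-\zeta\ge1/2$. Hence $\eta\ge(\zeta-U)t^2/128$ on this interval. Now use \eqref{eq:sigma} and \eqref{eq:gap}.

\emph{Part 2: The upper bound in (i).} Since $\Sigma\le1$, we may assume that $\ell\le1/4$. Put $b=\frac12\sum_jE[Z_j^2\mathbf 1\{|Z_j|\le1\}]$. Splitting each expectation at $|Z_j|=1$ gives
\begin{equation}\label{eq:U}
bt^2-\ell t^4/24\le U(t)\le bt^2+\ell t.
\end{equation}
The same splitting gives $1=E|S|\le\sqrt{2b}+\ell$, so $b\ge1/4$. Taking $t=1/7$ in \eqref{eq:U} shows that $b\le C$. With $\tau=\ell^{-1/2}$, we have $U(t)\ge t^2/5$ for $t\le\tau$.

For $t<T$, each product in \eqref{eq:eta} is at most $e^{2-U}$, and therefore
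\begin{equation}\label{eq:etaup}
\eta\le C(\zeta-U)\zeta e^{-U}.
\end{equation}
This also holds for $t>T$. Indeed, some $z_j$ is then at least $1$, and Lemma~\ref{lem:h} and Jensen's inequality give
\[
z_j-u_j\ge\max\{1-u_j,\,u_j^2/9\}\ge1/36.
\]
Thus $\zeta\ge1$ and $\zeta-U\ge1/36$, while $\eta=H+1\le(1+2eU)e^{-U}$. By \eqref{eq:gap}, \eqref{eq:basic} and \eqref{eq:etaup},
\[
\int_0^\tau\frac\eta{t^2}\,dt\le C\ell\int_0^\infty\max\{1,t^4\}e^{-t^2/5}\,dt\le C\ell.
\]
The bound $H+1\le(1+2eU)e^{-U}$ holds for all $t$. Since $R(\tau)\le1/\tau$, the remaining integral satisfies
\[
\int_\tau^\infty\frac\eta{t^2}\,dt=R(\tau)+\int_\tau^\infty\frac H{t^2}\,dt
\le\int_\tau^\infty\frac{H+1}{t^2}\,dt\le C\int_\tau^\infty\frac{\chi(t)}{t^2}\,dt,\qquad\chi=e^{-U/2}.
\]
Here $\chi$, extended evenly, is the nonnegative characteristic function of a compound Poisson law. We apply Wiener's classical argument for such functions. The triangular function has a nonnegative Fourier transform, so for every real $a$,
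\[
\int_{|t-a|\le\tau/2}\chi(t)\,dt\le2\int_\R\chi(t)\Big(1-\frac{|t-a|}\tau\Big)_+dt
\le2\int_\R\chi(t)\Big(1-\frac{|t|}\tau\Big)_+dt\le C.
\]
Consequently $\int_\tau^\infty\chi/t^2\le C\sum_{k\ge1}(k\tau)^{-2}\le C\ell$. This proves (i).

\emph{Part 3: Proof of (ii).} If $\Sigma\to1/2$, then $\ell\to0$. Along any subsequence on which $b\to b_0$, \eqref{eq:gap} and \eqref{eq:U} show that $U(t)$ and $\zeta(t)$ both tend to $b_0t^2$. Since $\max_ju_j^2\le9(\zeta-U)$, we also have $\max_jz_j(t)\to0$ for every $t$. Hence $P_0(u(t))\to e^{-b_0t^2}$.

For each $a>0$, we have $\int_0^a(1-P_0(u))t^{-2}dt\le\zeta(a)/a\to b_0a$. We may therefore pass to the limit in the first identity of \eqref{eq:sigma}. This gives $\sqrt{\pi b_0}=\pi/2$, so $b_0=\pi/4$, and (ii) follows.

\emph{Part 4: Proof of (iii).} In dimension $p$, the total $\Sigma$ is an average of the totals of the non-degenerate projections $\langle\bs\alpha,\bs X\rangle$, with weights proportional to $\Delta(\langle\bs\alpha,\bs X\rangle)$. Conversely, every scalar model embeds in $\R^p$. The infimum therefore does not depend on $p$.

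For the lower bound, it suffices to consider scalar models with $d\to\infty$ and $\Sigma\to1/2$. Fix $t>0$. By Part 3, eventually $t<T$ and $\max_ju_j\le1/2$, and \eqref{eq:eta} gives
\[
\eta=(\zeta-U)\big(2b_0t^2e^{-b_0t^2}+o(1)\big).
\]
Write $\psi_j=1-u_j=|\phi_j|^2$, where $\phi_j$ is the characteristic function of $f_j(Y_j)$. After a translation making $\phi_j(t)$ real, Jensen's inequality gives $|\phi_j(2t)|\ge2|\phi_j(t)|^2-1\ge0$. Hence
\[
E(1-\cos tZ_j)^2=\tfrac32-2\psi_j(t)+\tfrac12\psi_j(2t)\ge2u_j(t)^2.
\]
Lemma~\ref{lem:h} now gives $\zeta-U\ge\frac29\sum_ju_j^2\ge2U^2/(9d)$. By Fatou's lemma,
\[
\liminf d\Big(\Sigma-\frac12\Big)\ge\frac{4b_0^3}{9\pi}\int_0^\infty t^4e^{-b_0t^2}\,dt=\frac{\sqrt{\pi b_0}}{6\pi}=\frac1{12}.
\]

For the upper bound, drop the normalization and take i.i.d.\ summands distributed as $(\xi+\sigma N)/\sqrt{1+\sigma^2}$. Here $\xi$ is a random sign, $N$ is an independent standard normal variable, and $\sigma>0$ is fixed. The fourth cumulant is $\kappa=-2/(1+\sigma^2)^2$. The common function $\psi=1-u$ satisfies
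\[
0\le\psi(t)\le e^{-\sigma^2t^2/(1+\sigma^2)},\qquad u(t)=t^2-\Big(\frac12+\frac\kappa{12}\Big)t^4+O(t^6).
\]
The ratio $(2u-tu')/t^4$ is bounded and tends to $1+\kappa/6$ at $0$. Integration by parts, the substitution $t=s/\sqrt d$ and dominated convergence give
\[
\int_0^\infty\frac H{t^2}\,dt=d\int_0^\infty\psi^{d-1}\frac{2u-tu'}{t^2}\,dt\sim\Big(1+\frac\kappa6\Big)\frac{\sqrt\pi}{4\sqrt d},
\qquad\int_0^\infty\frac{1-\psi^d}{t^2}\,dt\sim\sqrt{\pi d}.
\]
The ratio of these two integrals is $2\Sigma-1$. Thus $d(\Sigma-1/2)\to(6+\kappa)/48$, and this limit tends to $1/12$ as $\sigma\to0$. \qed

\subsection*{Proof of Proposition~\ref{prop:modified}: The modified coefficients}

(i) Let $Y_1,Y_2$ be independent Bernoulli$(q)$ variables, and let $X=M(2Y_1+2Y_2-3)$. The joint coefficient is $1$. As $M\to\infty$, we have $\arctan X\to\pi(Y_1Y_2-1/2)$, so each marginal coefficient tends to
\[
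DDC(Y_1Y_2,Y_1)=1-\frac{2q^2(1-q)}{2q^2(1-q^2)}=\frac q{1+q}.
\]
Now let $q\to0$.

(ii) Let $X=Y_1+Y_2+\varepsilon$, where $Y_1,Y_2$ are uniform on $[0,1]$ and $\varepsilon$ is uniform on $\{1,\dots,M\}$. Put $\psi(t)=\sin^2(t/2)/(t/2)^2$. The numerators of a marginal coefficient and of the joint coefficient are $\int_\R|Ee^{it\varepsilon}|^2g_1(t)\,dt$ and $\int_\R|Ee^{it\varepsilon}|^2g_2(t)\,dt$, where
\[
g_1=\psi(1-\psi)w,\qquad g_2=(1-\psi^2)w.
\]
The assumptions on $w$ make both functions continuous, with value $0$ at the origin. Their $2\pi$-periodizations converge uniformly on $[-\pi,\pi]$. Since $M|Ee^{it\varepsilon}|^2$ is the Fej\'er kernel, Fej\'er's theorem gives
\[
M\int_\R|Ee^{it\varepsilon}|^2g_j(t)\,dt\longrightarrow2\pi\sum_{k\in\mathbb Z}g_j(2\pi k),\qquad j=1,2.
\]
As $\psi(2\pi k)=0$ for $k\ne0$, the limit is $0$ for $j=1$ and positive for $j=2$. The denominators agree, so the ratio tends to $0$. \qed

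\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Artstein, S., Ball, K., Barthe, F., Naor, A., 2004. Solution of Shannon's problem on the monotonicity of entropy. J. Amer. Math. Soc. 17, 975--982.
\item Chatterjee, S., 2021. A new coefficient of correlation. J. Amer. Statist. Assoc. 116, 2009--2022.
\item Da Veiga, S., 2021. Kernel-based ANOVA decomposition and Shapley effects: application to global sensitivity analysis. arXiv:2101.05487.
\item Das, A., Kempe, D., 2011. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. Proc. 28th International Conference on Machine Learning.
\item Deb, N., Ghosal, P., Sen, B., 2020. Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.
\item Dembo, A., Kagan, A., Shepp, L.A., 2001. Remarks on the maximum correlation coefficient. Bernoulli 7, 343--350.
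\item Fang, X., Wang, T., 2026. A two-regime Khintchine inequality and an improved bound on the degree-1 Fourier weight for linear threshold functions. arXiv:2608.27908.
\item Gotsman, C., Linial, N., 1994. Spectral properties of threshold functions. Combinatorica 14, 35--50.
\item Haagerup, U., 1981. The best constants in the Khintchine inequality. Studia Math. 70, 231--283.
\item Liu, Y., Shang, P., 2025. Differential distance correlation and its applications. arXiv:2507.00524.
\item Peres, Y., 2004. Noise stability of weighted majority. arXiv:math/0412377.
\item Sz\'ekely, G.J., Rizzo, M.L., Bakirov, N.K., 2007. Measuring and testing dependence by correlation of distances. Ann. Statist. 35, 2769--2794.
\end{list}

\end{document}
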